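\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}_a^+}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title[A sharp threshold for canonical duality]{A Sharp Threshold for Canonical Duality in Gaussian Random Sums of Exponentials and Quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when canonical duality solves a large random sum of exponentials and quartics. The number of terms is proportional to the dimension $n$. Their matrices are independent Gaussian Gram matrices of fixed rank, with total rank larger than $n$. The quadratic part and the load are deterministic and have limiting spectral measures. We prove that the optimal dual value, divided by $n$, converges to the value of an explicit concave program, and we find a number $\mu_*$ whose sign decides exactness. If $\mu_*>0$, then with high probability the dual function has a stationary point in its positive definite region and the duality gap is zero. If $\mu_*<0$, the gap is of order $n$ and survives all small perturbations of the quadratic part and the load.
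\end{abstract}

\maketitle

\section{Introduction and Motivation}

We are concerned with the global minimization over $\R^n$ of
\begin{equation}\label{P}
\Pi(x)=\sum_{i=1}^m \exp\Big(\tfrac12x^\top B_ix-\alpha_i\Big)+\sum_{j=1}^p\frac{b_j}{2}\Big(\tfrac12x^\top C_jx-\theta_j\Big)^2+\tfrac12x^\top Ax-f^\top x,
\end{equation}
where $B_i,C_j\succeq0$, $b_j>0$, the matrix $A$ is symmetric, and $f$ is a load. Energies of this type come from discretized finite elasticity and from least squares for quadratic equations.

Canonical duality, which goes back to Gao and Strang \cite{GS}, attaches to \eqref{P} a dual function $\Pi^d$ of $m+p$ variables and a convex region $\Sp$ on which $\Pi^d$ is concave. Morales-Silva and Gao \cite{MG} developed the theory for \eqref{P}; see Z\u{a}linescu \cite{Z} for a general treatment and \cite{FG} for a single double well. A stationary point of $\Pi^d$ in $\Sp$ yields a global minimizer of $\Pi$, but the theory does not say when there is one. The paper \cite{MG} closes with two questions. Does uniqueness of the minimizer guarantee such a point? When the point is missing, can a small perturbation of $A$ and $f$ be made into a general method?

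Maximizing $\Pi^d$ on $\Sp$ is dual to Shor's semidefinite relaxation, so individual counterexamples are to be expected. The larger issue is to describe the data for which the method works. For random quadratically constrained programs, Burer and Ye \cite{BY} and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} proved exactness when the quadratic forms are few compared with $n$. In a discretized body their number is proportional to $n$. In that regime Cand\`es and Li \cite{CL} proved exactness for a large multiple of $n$ rank-one equations with a planted solution. Sharp asymptotics are available for convex programs whose data have independent Gaussian entries \cite{TOH}, and for order $n^2$ rank-one forms \cite{BM}. We know of no sharp result for \eqref{P} with order $n$ semidefinite forms.

This paper gives one. We take $B_i,C_j$ to be independent Gaussian Gram matrices of fixed rank, under assumptions (A1)--(A3) below. Theorem \ref{value} computes the limit of the optimal dual value, whether or not there is a gap. Theorem \ref{threshold} gives an explicit number $\mu_*$ such that the stationary point exists when $\mu_*>0$, while the gap is of order $n$ when $\mu_*<0$. In the second case no small perturbation closes the gap, although the minimizer is almost surely unique if $A$ is nonsingular. Theorem \ref{beyond} shows, under a buckling hypothesis, that both cases occur as the load varies. It also shows that a simple iteration nearly attains the minimum in part of the range where duality fails. Section 4 gives the critical load in closed form near buckling.

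The proofs use the message passing construction of Bolthausen \cite{Bo} and Bayati and Montanari \cite{BaM}, and Gordon's inequality \cite{Go}. The idea of applying a Gaussian comparison after conditioning on the iterates is due to Celentano \cite{Ce}. Vilucchio et al.\ \cite{Vi} matched message passing with Gordon's bound for nonconvex \emph{primal} problems, and Theorem \ref{beyond}(i) adapts their argument. The new results concern the dual problem. They rest on three facts. Convexity in the strains prevents the dual variables from creating a negative outlier eigenvalue. Dual feasibility forces the iteration to converge. Finally, a second, linear iteration builds a matching high-rank point of the relaxation.

\section{Canonical Dual Problem and Its Scalar Limit}

Put $k=m+p$ and write each $B_i$ or $C_j$ as $M_j^\top M_j$ with $M_j\in\R^{r\times n}$. Then
\[
\Pi(x)=\sum_{j=1}^kV_j\big(\tfrac12|M_jx|^2\big)+\tfrac12x^\top Ax-f^\top x,
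\]
where each $V_j(\xi)$ has the form $e^{\xi-\alpha}$ or $\frac b2(\xi-\theta)^2$. Let $M\in\R^{rk\times n}$ have blocks $M_j$. A subscript $j$ on a vector of $\R^{rk}$ denotes its $j$th block. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The following assumptions are in force throughout.

\begin{itemize}
\item[(A1)] The rank $r$ is fixed, $k/n\to\delta$ with $\delta r>1$, and $M$ has independent $N(0,1/n)$ entries.
\item[(A2)] The $V_j$ are independent copies of a random function $V$ of the above forms, and are independent of $M$. The parameters of $V$ have compact support $\mathcal V$, on which $b>0$. We put $\sigma_0=\min_{\mathcal V}V'(0)$.
\item[(A3)] $A$ and $f$ are deterministic and $\|A\|$ is bounded. Let $a_i$ be the eigenvalues of $A$ and $f_i$ the coordinates of $f$ in an orthonormal eigenbasis. The measures with masses $1/n$ and $f_i^2/n$ at $a_i$ converge weakly to $\nu$ and to a finite measure $\nu_f\ne0$. Also $\min_ia_i\to a_0:=\min\operatorname{supp}\nu$.
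\end{itemize}
The condition $\delta r>1$ gives $\sum M_j^\top M_j\succ0$, as is assumed in \cite{MG}. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. Limits and $o(\cdot)$ terms of random quantities are understood in probability.

The Fenchel conjugate $V^*(\sigma)$ is $\sigma\ln\sigma-\sigma+\alpha\sigma$ (on $\sigma\geq0$) or $\sigma^2/(2b)+\theta\sigma$. For $\vs\in\R^k$ let
\[
G(\vs)=A+\sum_j\vs_jM_j^\top M_j,\qquad \Xi(x,\vs)=\tfrac12x^\top G(\vs)x-f^\top x-\sum_jV_j^*(\vs_j).
\]
The region $\Sp$ consists of the $\vs$ with $\vs_j\ge V_j'(0)$, $G(\vs)\succeq0$, and $f$ in the range of $G(\vs)$. On it
\[
\Pi^d(\vs)=\min_x\Xi(x,\vs)=-\tfrac12f^\top G(\vs)^{\dagger}f-\sum_jV_j^*(\vs_j).
\]
For a matrix $X$ with $n$ rows and first column $x$, put
\[
\widehat\Pi(X)=\sum_jV_j\big(\tfrac12|M_jX|^2\big)+\tfrac12\tr X^\top AX-f^\top x .
\]
The infimum of $\widehat\Pi$ is the value of the semidefinite relaxation. Fenchel's inequality and $G(\vs)\succeq0$ give
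\begin{equation}\label{weak}
\sup_{\Sp}\Pi^d\le\inf\widehat\Pi\le\min\Pi .
\end{equation}
The \emph{gap} is $\min\Pi-\sup_{\Sp}\Pi^d$. We call $\vs$ \emph{stationary} if some $x$ satisfies $G(\vs)x=f$ and $\vs_j=V_j'(\frac12|M_jx|^2)$ for all $j$. For nonsingular $G(\vs)$ this says $\nabla\Pi^d(\vs)=0$. A stationary point in $\Sp$ has $\Pi^d(\vs)=\Pi(x)$, so it forces the gap to vanish.

We now define the limit problem. For $\lambda\ge-a_0$ let
\[
t(\lambda)=\Big(\int\frac{d\nu(a)}{a+\lambda}\Big)^{-1},\qquad s(\lambda)=\int\frac{d\nu(a)}{(a+\lambda)^2},\qquad F(\lambda)=\int\frac{d\nu_f(a)}{a+\lambda}.
\]
The integrals may be infinite at $-a_0$. The harmonic mean $t$ is continuous, concave and strictly increasing, and $t(\lambda)\ge a_0+\lambda$. The function $F$ is strictly convex and strictly decreasing. For $t\ge0$ and $\sigma\in\R$ we use the parallel sum
\[
t:\sigma=\inf_{z\in\R}\{\sigma z^2+t(1-z)^2\}\le\min(t,\sigma).
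\]
It equals $t\sigma/(t+\sigma)$ if $t+\sigma>0$, it is $0$ if $t=\sigma=0$, and it is $-\infty$ otherwise. The function $t(\lambda):\sigma$ is jointly concave, upper semicontinuous, and nondecreasing in each variable. In the interior of its domain,
\begin{equation}\label{der}
\partial_\lambda\big(t(\lambda):\sigma\big)=s(\lambda)\big(t(\lambda):\sigma\big)^2 .
\end{equation}

Let $\chi$ be a chi-square variable with $r$ degrees of freedom, independent of $V$. For an integrable function $\sigma=\sigma(V,\chi)$ and $\gamma,\lambda\ge-a_0$, define
\begin{gather*}
J(\gamma,\sigma)=-\tfrac12F(\gamma)-\delta\,\E V^*(\sigma),\\
E_1(\gamma,\sigma)=\delta\,\E[\chi\,(t(\gamma):\sigma)]-\gamma,\qquad E_0(\lambda,\sigma)=\delta r\,\E[t(\lambda):\sigma]-\lambda,
\end{gather*}
and $\mu(\sigma)=\max_{\lambda\geq-a_0} E_0(\lambda,\sigma)$. The two scalar programs are
\begin{align}
P_\infty&=\max\{J(\gamma,\sigma):E_1(\gamma,\sigma)\ge0\},\label{Pinf}\\
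D_\infty&=\max\{J(\gamma,\sigma):E_1(\gamma,\sigma)\ge0,\ \mu(\sigma)\ge0\}.\label{Dinf}
\end{align}
Lemma \ref{scalar} shows that \eqref{Pinf} has a unique maximizer $(\gamma_*,\sigma_*)$. The threshold parameter is
\[
\mu_*=\mu(\sigma_*).
\]

Call $(\gamma,\sigma)$ \emph{regular} if $\gamma>-a_0$, $\operatorname{ess\,inf}(t(\gamma)+\sigma)>0$, and there are $q>0$, $\rho\ge0$ and $\lambda>-a_0$ such that, with $t=t(\gamma)$ and $t_1=t(\lambda)$,
\begin{gather}
(V^*)'(\sigma)=\frac{q\chi}2\Big(\frac t{t+\sigma}\Big)^2+\frac{\rho r}2\Big(\frac{t_1}{t_1+\sigma}\Big)^2,\label{root}\\
E_1(\gamma,\sigma)=0,\qquad q\,\partial_\gamma E_1(\gamma,\sigma)=F'(\gamma).\label{two}
\end{gather}
If $\rho>0$ we require $t_1+\sigma>0$. If $\rho=0$ the last term of \eqref{root} is omitted, and \eqref{two} is a pair of equations for the two numbers $\gamma,q$.

The left side of \eqref{root} increases in $\sigma$ and the right side decreases. Hence a regular $\sigma$ is continuous on $\mathcal V\times[0,\infty)$, is smooth in $\chi$ with $\partial_\chi\sigma>0$, and satisfies $V'(0)\le\sigma\le C(1+\chi)$. If $\rho>0$, then $\inf(t_1+\sigma)>0$. If $\rho=0$, then $\inf\sigma=\sigma_0$. To a regular pair we attach
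\[
\phi_V(w)=\big(t:\sigma(V,|w|^2/q)\big)\,w\quad(w\in\R^r),\qquad \kappa=s(\gamma)\,\delta\,\E|D\phi_V(W)|^2,
\]
where $W\sim N(0,qI_r)$ is independent of $V$.

\begin{lemma}\label{scalar}
\begin{enumerate}
\item[(a)] Both maxima \eqref{Pinf} and \eqref{Dinf} are attained, the first at a unique point. Consequently $D_\infty=P_\infty$ if $\mu_*\ge0$, and $D_\infty<P_\infty$ if $\mu_*<0$.
\item[(b)] The pair $(\gamma_*,\sigma_*)$ is regular with $\rho=0$ if and only if $\gamma_*>-a_0$ and $t(\gamma_*)+\sigma_0>0$. This holds if $\mu_*>0$, and also if $\mu_*=0$ and $a_0\ne0$. In both cases there is $\lambda<\gamma_*$ with $t(\lambda)>0$ and $E_0(\lambda,\sigma_*)\ge0$. In the first case we can also arrange $\lambda>-a_0$, $t(\lambda)+\sigma_0>0$ and $E_0(\lambda,\sigma_*)>0$.
\item[(c)] For each $\eps>0$ there is a regular pair with $\rho>0$, $\lambda<\gamma$, $D_\infty-2\eps\le J(\gamma,\sigma)\le D_\infty$, and
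\begin{equation}\label{barrier}
\rho E_0(\lambda,\sigma)=2\eps=\rho(1-\kappa_0)(a_0+\lambda),\qquad \kappa_0:=s(\lambda)\,\delta r\,\E(t_1:\sigma)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Since $\delta r>1$, we have $\delta r\,t(\lambda)>\lambda$ for large $\lambda$. For such $\lambda$ and a large constant $\sigma$, $E_0(\lambda,\sigma)=E_1(\lambda,\sigma)>0$. We call this the Slater point.

The functions $J,E_0,E_1$ are concave and, by Fatou's lemma, upper semicontinuous on $[-a_0,\infty)\times L^1$. Hence they are weakly upper semicontinuous. The conjugates $V^*$ are uniformly superlinear, so the sublevel sets of $\E V^*(\sigma)$ are weakly compact in $L^1$. Fenchel's inequality gives
\[
\gamma+E_1\le4\delta\,\E[V(\chi/4)+V^*(\sigma)],\qquad \lambda+E_0\le\delta r\,\E[V(1)+V^*(\sigma)],
\]
and $\E V(\chi/4)<\infty$. So $\gamma$ and $\lambda$ are bounded along maximizing sequences, and the maxima are attained. Uniqueness follows from strict concavity of $J$.

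(b) By the Kuhn--Tucker theorem, $(\gamma_*,\sigma_*)$ maximizes $J+\frac q2E_1$ over the set where $J$ and $E_1$ are finite, for some $q\ge0$ with $qE_1=0$. Since $J$ increases strictly in $\gamma$, we have $q>0$ and $E_1=0$. The maximization in $\sigma$ is pointwise. If $t(\gamma_*)>0$, it gives \eqref{root} with $\rho=0$, and $\sigma_*$ increases strictly in $\chi$. If $t(\gamma_*)=0$, then $\sigma_*$ does not depend on $\chi$. When $\gamma_*>-a_0$ and $t(\gamma_*)+\sigma_*$ is bounded away from zero, differentiation in $\gamma$ gives \eqref{two}. Since \eqref{root} implies $\sigma_*\ge\sigma_0$, the first assertion follows.

As $\sigma_*$ is nondecreasing in $\chi$, Chebyshev's association inequality gives
\begin{equation}\label{assoc}
E_1(\lambda,\sigma_*)\ge E_0(\lambda,\sigma_*).
\end{equation}
Moreover,
\begin{equation}\label{order}
E_1(\lambda,\sigma_*)>0\ \Longrightarrow\ \gamma_*>\lambda,
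\end{equation}
because a number slightly larger than $\lambda$ is then a feasible value of $\gamma$.

Let $\lambda$ attain $\mu_*$. If $\mu_*>0$, increase $\lambda$ slightly, so that $\lambda>-a_0$, $\operatorname{ess\,inf}(t(\lambda)+\sigma_*)>0$, and still $E_0>0$. If $\mu_*=0$ and $a_0\ne0$, then $t(\gamma_*)$ and $t(\lambda)$ are positive, since otherwise $E_1=0$ or $E_0=0$ would read $a_0=0$. In that case \eqref{assoc} is strict. In both cases \eqref{order} gives $\gamma_*>\lambda$. Thus $\sigma_*\ge-t(\lambda)>-t(\gamma_*)$, and the pair is regular.

(c) Maximize $J+\eps\ln E_0+\eps\ln(a_0+\lambda)$ over $(\gamma,\lambda,\sigma)$ subject to $E_1\ge0$. The bounds in (a) give a maximizer $(\bar\gamma,\bar\lambda,\bar\sigma)$. Put $\rho=2\eps/E_0(\bar\lambda,\bar\sigma)$. By concavity we may replace the logarithms by their tangents, so the same point maximizes
\[
J+\frac\rho2E_0+\eps\,\frac{a_0+\lambda}{a_0+\bar\lambda}
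\]
subject to $E_1\ge0$. Comparison with a maximizer of \eqref{Dinf} gives $D_\infty\le J(\bar\gamma,\bar\sigma)+2\eps$, and feasibility gives $J(\bar\gamma,\bar\sigma)\le D_\infty$.

As in (b), there is a multiplier $q>0$, the function $\bar\sigma$ is nondecreasing in $\chi$, and the analogues of \eqref{assoc} and \eqref{order} give $\bar\gamma>\bar\lambda$. Pointwise maximization gives \eqref{root}. Differentiation in $\gamma$ and $\lambda$, with \eqref{der}, gives \eqref{two} and \eqref{barrier}.
\end{pf}

The inequality $\kappa<1$ is the stability condition of de Almeida and Thouless \cite{AT} for our model. Dual feasibility implies it.

\begin{lemma}\label{stable}
Let $(\gamma,\sigma)$ be regular. If $E_0(\lambda,\sigma)\ge0$ for some $\lambda<\gamma$ with $t(\lambda)>0$, then $\kappa<1$.
\end{lemma}

\begin{pf}
The symmetric matrix $D\phi_V(w)$ has the tangential eigenvalue $t:\sigma$. For $w\neq0$ its radial eigenvalue is strictly larger, since $\partial_\chi\sigma>0$. Write $\phi_V(w)=t(w-u)$ with $u=tw/(t+\sigma)$. By \eqref{root}, $|u|$ increases with $\sigma$, hence with $|w|$. So the radial eigenvalue is at most $t$. In particular, $\phi_V$ is uniformly Lipschitz for every regular pair.

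We can therefore write the eigenvalues as $t:\sigma_i$, $1\le i\le r$, with $\sigma_i\in[\sigma,\infty]$ and $t:\infty=t$. The function
\[
\widetilde E(\tau)=\delta\,\E\sum_{i=1}^r\big(t(\tau):\sigma_i\big)-\tau
\]
is concave on $[\lambda,\infty)$, and $\widetilde E(\lambda)>E_0(\lambda,\sigma)\ge0$. Gaussian integration by parts gives $\E\operatorname{div}\phi_V(W)=\E[\chi(t:\sigma)]$, so $\widetilde E(\gamma)=E_1(\gamma,\sigma)=0$. Hence $\widetilde E'(\gamma)<0$. By \eqref{der}, $\widetilde E'(\gamma)=\kappa-1$.
\end{pf}

\section{Threshold Theory}

We construct $M$ together with some auxiliary vectors by Lemma \ref{plant} of the Appendix. That lemma defines \emph{queries} and the finite-rank maps $H$ and $\Gamma$, and it provides the laws of large numbers (L1) and (L2). The construction does not change the law of the data.

Fix a regular pair with $\kappa<1$ and an integer $L\ge2$. Let $R_\lambda=(A+\lambda I)^{-1}$, and let $\phi$ act on the $j$th block by $\phi_{V_j}$. Start from $x^1=\sqrt{qn}\,R_\gamma f/|R_\gamma f|$ and $v^0=0$. For $l=1,\dots,L$ query $x^l$ and then $v^l$, where
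\begin{equation}\label{planted}
w^l=Hx^l,\qquad v^l=\phi(w^l),\qquad x^{l+1}=R_\gamma(f+\Gamma v^l).
\end{equation}
Then define
\[
\vs_j=\sigma(V_j,|w^L_j|^2/q),\qquad u_j=\frac{t\,w^L_j}{t+\vs_j},\qquad \xi_j=(V_j^*)'(\vs_j).
\]
Thus $u=w^L-v^L/t$ and $v_j^L=\vs_ju_j$.

For scalars, $a\approx b$ means that $|a-b|\le\eta_L$ w.h.p., where $\eta_L$ is independent of $n$ and tends to zero as $L\to\infty$. For vectors and matrices it means $|a-b|/\sqrt n\approx0$.

We will use the following implication twice:
\begin{equation}\label{energy}
\max_j\Big||M_jX|-\sqrt{2\xi_j}\Big|\approx0\ \Longrightarrow\ \frac1n\sum_jV_j\big(\tfrac12|M_jX|^2\big)\approx\delta\,\E\big[\sigma(V^*)'(\sigma)-V^*(\sigma)\big].
\end{equation}
Indeed, $0\le\xi_j\le C(1+|\vs_j|)$, and $|V_j'|\le C(1+\vs_j^2)$ on $[0,2\xi_j+1]$. So \eqref{energy} follows from the mean value theorem, (L1), and the identity $V_j(\xi_j)=\vs_j\xi_j-V_j^*(\vs_j)$.

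\begin{lemma}\label{critical}
There is $x\approx x^L$ such that $\max_j|M_jx-u_j|\approx0$, $G(\vs)x\approx f$, and
\begin{equation}\label{xAx}
\frac{f^\top x}n\approx F(\gamma),\qquad \frac{x^\top Ax}n\approx F(\gamma)-q\delta\,\E\Big[\chi\sigma\Big(\frac t{t+\sigma}\Big)^2\Big].
\end{equation}
If $\rho=0$, then $\Pi(x)/n\approx J(\gamma,\sigma)$. These statements remain true if further queries are made.
\end{lemma}

\begin{pf}
Put $\omega=q\delta\,\E[\chi(t:\sigma)^2]$. By \eqref{der}, the second equation of \eqref{two} reads $q=-F'(\gamma)+s(\gamma)\omega$. Induction with (L1) and (L2) now gives $|x^l|^2/n\to q$ and $|v^l|^2/n\to\omega$.

Let $W,W'$ be $N(0,qI_r)$ vectors with correlation $c$. The Hermite expansion and the inequality $1-c^i\le i(1-c)$ give
\[
\E|\phi_V(W)-\phi_V(W')|^2\le2q(1-c)\,\E|D\phi_V(W)|^2 .
\]
Hence
\[
|x^{l+2}-x^{l+1}|^2=s(\gamma)|v^{l+1}-v^l|^2+o(n)\le\kappa|x^{l+1}-x^l|^2+o(n).
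\]
So $x^{L+1}\approx x^L$ and $v^L\approx v^{L-1}$.

By (L2), $\Gamma^\top x^l=v^{l-1}/t+o(\sqrt n)$. Let $y$ lie in the queried subspace of $\R^n$, with $|y|^2=n$. Then (L1), Gaussian regression and $E_1=0$ give $(Hy)^\top v^l=\gamma y^\top x^l+o(n)$, uniformly in $y$. Thus $H^\top v^l=\gamma x^l+o(\sqrt n)$. By \eqref{rep},
\begin{equation}\label{amp}
Mx^l=w^l-v^{l-1}/t+o(\sqrt n),\qquad M^\top v^l=\gamma x^l-\Gamma v^l+o(\sqrt n).
\end{equation}
It follows that $Mx^L\approx u$ and $Ax^L+M^\top v^L\approx f$.

Lemma \ref{kashin} gives $x\approx x^L$ with $\max_j|M_jx-u_j|\approx0$. Since $\frac1n\sum\vs_j^2\to\delta\E\sigma^2$, we get $G(\vs)x\approx f$. The first relation in \eqref{xAx} follows from (L2). The second follows by multiplying $Ax+M^\top v^L\approx f$ by $x^\top$. If $\rho=0$, then $|u_j|^2=2\xi_j$, and \eqref{root}, \eqref{energy} and \eqref{xAx} give $\Pi(x)/n\approx J(\gamma,\sigma)$.
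\end{pf}

The vector $\vs$ depends on $M$, so the Marchenko--Pastur theory \cite{MP} does not control the smallest eigenvalue of $G(\vs)$. The next lemma does, and it also tolerates errors in $\vs$.

\begin{lemma}\label{positive}
Let $\lambda>-a_0$ satisfy $\sigma_-:=\inf\sigma>-t(\lambda)$ and $E:=E_0(\lambda,\sigma)>0$. There is $\eta>0$, independent of $L$, for which the following holds w.h.p. If $\vs'_j\ge\sigma_-$ for all $j$, and $\vs_j'\ge\vs_j-\eta$ for all but at most $\eta n$ indices, then $G(\vs')\succeq\frac E2I$. Moreover, $\Pi^d(\vs)/n\approx J(\gamma,\sigma)$.
\end{lemma}

\begin{pf}
For a set $S$ of at most $\eta n$ indices, put $\vs^S_j=\sigma_-$ on $S$ and $\vs_j^S=\max(\sigma_-,\vs_j-\eta)$ off $S$. Since $G$ is monotone, it suffices to treat the vectors $\vs^S$. We apply Lemma \ref{compare} with $\iota=0$, $\mathcal Y=\{|y|^2=n\}$ and $\psi(z)=\frac12\min_S\sum_j\vs_j^S|z_j|^2$. After minimization in $z$, the quantity in its hypothesis is $n/2$ times
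\begin{equation}\label{aux}
\min_{y\in\mathcal Y}\min_S\ \frac1n\sum_j\big(t(\lambda):\vs_j^S\big)|\widetilde H(y)_j|^2-\lambda .
\end{equation}
The function $\sigma\mapsto t(\lambda):\sigma$ is bounded and Lipschitz on $[\sigma_-,\infty)$. Also
\[
\sum_{j\in S}|\widetilde H(y)_j|^2\le\Big(\eta n\sum_j|\widetilde H(y)_j|^4\Big)^{1/2}.
\]
By (L1), replacing $\vs^S$ by $\vs$ therefore changes \eqref{aux} by at most $C\sqrt\eta+o(1)$, with $C$ independent of $L$.

Let $c$ be the cosine of the angle between $y$ and $x^L$. By (L1), uniformly in $y$,
\[
\frac1n\sum_j\big(t(\lambda):\vs_j\big)|\widetilde H(y)_j|^2=\delta\,\E\big[(t(\lambda):\sigma)\big(c^2\chi+(1-c^2)r\big)\big]+o(1).
\]
Since $\sigma$ increases in $\chi$, the right side is at least $\lambda+E+o(1)$. Taking $C\sqrt\eta<E/4$ proves the first claim.

In particular $G(\vs)\succeq\frac E2I$. So $G(\vs)^{-1}f\approx x$ by Lemma \ref{critical}, and the last claim follows from \eqref{xAx} and (L1).
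\end{pf}

\begin{lemma}\label{lift}
For the pair of Lemma \ref{scalar}(c), there is a matrix $X$ with $|X|^2/n\approx q+\rho$ and $\widehat\Pi(X)/n\approx J(\gamma,\sigma)+2\eps$.
\end{lemma}

\begin{pf}
We have $\kappa<1$ by Lemma \ref{stable}, and $\kappa_0<1$ by \eqref{barrier}. Let $B$ multiply the $j$th block by $t_1:\vs_j$.

By (A3), the spectral subspace of $A$ for $[a_0-1/L,a_0+1/L]$ has dimension tending to infinity. In it choose deterministic vectors $\zeta^{i,1}$, $1\le i\le L$, of squared length $\rho(1-\kappa_0)n$, orthogonal to each other and to $R_\gamma f$. For $i,l\le L$ query $\zeta^{i,l}$ and then $BH\zeta^{i,l}$, and set
\[
\zeta^{i,l+1}=R_\lambda\Gamma BH\zeta^{i,l},\qquad y^i=\sum_{l=1}^L\zeta^{i,l}.
\]

In this paragraph ``orthogonal'' means that the inner product is $o(n)$. By (L2), each $\zeta^{i,1}$ is orthogonal to $x^1,\dots,x^L$ and to all $\zeta^{i',l}$ with $l\ge2$. Suppose two queried vectors $\zeta,\zeta'$ are orthogonal to $x^1,\dots,x^L$. The Gaussian variables that represent $H\zeta,H\zeta'$ in (L1) are then independent of those for $w^1,\dots,w^L$. Hence $BH\zeta$ is orthogonal to every $v^l$, and
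\[
(BH\zeta)^\top BH\zeta'=\delta r\,\E(t_1:\sigma)^2\;\zeta^\top\zeta'+o(n).
\]
By (L2), the successors of $\zeta$ and $\zeta'$ are again orthogonal to $x^1,\dots,x^L$, and their inner product is $\kappa_0\zeta^\top\zeta'+o(n)$. By induction all $\zeta^{i,l}$ are mutually orthogonal, and $|\zeta^{i,l}|^2/n\to\rho(1-\kappa_0)\kappa_0^{l-1}$.

Therefore, uniformly in $i$, we have $|y^i|^2/n\approx\rho$ and $y^i\approx\zeta^{i,1}+R_\lambda\Gamma BHy^i$. From \eqref{rep}, (L2) and \eqref{barrier} we obtain
\begin{equation}\label{yAy}
My^i\approx(I-B/t_1)Hy^i,\qquad \frac{(y^i)^\top Ay^i}n\approx2\eps-\lambda\rho+\frac{\rho\delta r}{t_1}\,\E(t_1:\sigma)^2 .
\end{equation}

Let $X_0=(x,y^1/\sqrt L,\dots,y^L/\sqrt L)$, with $x$ from Lemma \ref{critical}. Then $MX_0\approx U$ for a matrix $U$ whose blocks satisfy
\[
|U_j|^2=|u_j|^2+\Big(\frac{t_1}{t_1+\vs_j}\Big)^2\frac1L\sum_{i=1}^L|(Hy^i)_j|^2 .
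\]
The Gaussian variables representing the $Hy^i$ are independent. So (L1) and \eqref{root} give $\frac1n\sum_j\big||U_j|^2-2\xi_j\big|\approx0$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we may rescale the blocks so that $|U_j|^2=2\xi_j$, keeping $MX_0\approx U$. Lemma \ref{kashin} then gives $X\approx X_0$ satisfying the hypothesis of \eqref{energy}.

Now combine \eqref{root}, \eqref{energy}, \eqref{xAx} and \eqref{yAy} with the identity
\[
\sigma\Big(\frac{t_1}{t_1+\sigma}\Big)^2+\frac{(t_1:\sigma)^2}{t_1}=t_1:\sigma .
\]
The result is $\widehat\Pi(X)/n\approx J(\gamma,\sigma)+\eps+\frac\rho2E_0(\lambda,\sigma)=J(\gamma,\sigma)+2\eps$.
\end{pf}

We can now prove the main results.

\begin{thm}[Limit of the Dual Value]\label{value}
Under (A1)--(A3),
\[
\frac1n\sup_{\Sp}\Pi^d\to D_\infty\qquad\text{and}\qquad\frac1n\inf\widehat\Pi\to D_\infty
\]
in probability. For every $\eta>0$, w.h.p.\ $\min\Pi\ge(P_\infty-\eta)n$.
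\end{thm}

\begin{pf}
Take the pair of Lemma \ref{scalar}(c). By Lemmas \ref{positive} and \ref{lift} with $L$ large, and by \eqref{weak}, both normalized values lie w.h.p.\ in $[D_\infty-3\eps,D_\infty+3\eps]$. This proves the limits.

By \eqref{sv} and $\delta r>1$, w.h.p.\ $|Mx|\ge c|x|$ for all $x$, where $c>0$ is a constant. Use $V_j(\xi)\ge K\xi-V_j^*(K)$ with $K$ large. This gives
\begin{equation}\label{coercive}
\Pi(x)\ge|x|^2-Cn,\qquad \Pi(0)\le Cn .
\end{equation}
So all minimizers lie in the ball $\mathcal Y=\{|y|^2\le2Cn\}$.

Move $(\gamma_*,\sigma_*)$ slightly toward the Slater point. We get a pair with $\gamma>-a_0$, $\operatorname{ess\,inf}(t(\gamma)+\sigma)>0$, $E_1\ge0$ and $J\ge P_\infty-\eta/2$. Apply Lemma \ref{compare} with no queries, $\lambda=\gamma$, $\iota=1$ and $\psi(z)=\sum V_j(\frac12|z_j|^2)$. Here $\widetilde H(y)=|y|\bh^0/\sqrt n$. Put $\vs_j=\sigma(V_j,|\bh^0_j|^2)$. By Fenchel's inequality, the expression in the hypothesis of that lemma is at least
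\[
\frac{|y|^2}2\Big(\frac1n\sum_j(t(\gamma):\vs_j)|\bh_j^0|^2-\gamma\Big)-\sum_jV_j^*(\vs_j)\ge-n\delta\,\E V^*(\sigma)-o(n).
\]
The lemma gives $\min\Pi\ge(J-\eta/2)n$ w.h.p.
\end{pf}

\begin{thm}[Sharp Threshold]\label{threshold}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If $\mu_*>0$, there is $c>0$ such that w.h.p.\ $\Pi^d$ has a stationary point $\bar\vs\in\Sp$ with $G(\bar\vs)\succeq cI$. The gap is then zero, and $G(\bar\vs)^{-1}f$ is the unique global minimizer of $\Pi$.
\item[(ii)] If $\mu_*<0$, then $P_\infty>D_\infty$, and there is $\eta>0$ for which the following holds w.h.p. For all symmetric $A'$ and all $f'$ with $\|A'-A\|\le\eta$ and $|f'-f|\le\eta\sqrt n$, the problem with data $A',f'$ has gap at least $\frac12(P_\infty-D_\infty)n$. In particular, its dual function has no stationary point in $\Sp$.
\item[(iii)] If $\mu_*=0$ and $a_0\ne0$, the gap is $o(n)$.
\item[(iv)] Whatever the sign of $\mu_*$, if $n$ is large and $A$ is nonsingular, then $\Pi$ almost surely has a unique global minimizer.
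\end{enumerate}
\end{thm}

\begin{pf}
(i) By Lemmas \ref{scalar}(b) and \ref{stable}, we may apply Lemmas \ref{critical} and \ref{positive} to $(\gamma_*,\sigma_*)$, with $\rho=0$ and $\sigma_-=\sigma_0$. Let $\bar x$ be a global minimizer, and put $\bar\xi_j=\frac12|M_j\bar x|^2$ and $\bar\vs_j=V_j'(\bar\xi_j)\ge\sigma_0$. Then $G(\bar\vs)\bar x=f$, so $\bar\vs$ is stationary. Consider the nonnegative numbers
\[
\Delta_j=V_j^*(\vs_j)-V_j^*(\bar\vs_j)-(V_j^*)'(\bar\vs_j)(\vs_j-\bar\vs_j).
\]
They satisfy
\[
\frac1n\sum_j\Delta_j=\frac{\Pi(\bar x)-\Xi(\bar x,\vs)}n\le\frac{\Pi(x)-\Pi^d(\vs)}n\approx0 .
\]

Take $\eta$ from Lemma \ref{positive}. Choose $K$, independent of $L$, such that w.h.p.\ at most $\eta n/2$ indices have $\vs_j>K$. Below $K$, the second derivatives of the $V_j^*$ have a positive lower bound $c_K$. Hence $\Delta_j\ge c_K\eta^2/2$ whenever $\vs_j\le K$ and $\bar\vs_j<\vs_j-\eta$. For large $L$, w.h.p.\ at most $\eta n/2$ indices are of this kind. So Lemma \ref{positive} applies to $\bar\vs$ and gives $G(\bar\vs)\succeq cI$. Finally, $\Pi\ge\Xi(\cdot,\bar\vs)$ with equality at $\bar x$, and $\bar x$ is the unique minimizer of $\Xi(\cdot,\bar\vs)$.

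(ii) Put $g=P_\infty-D_\infty$, which is positive by Lemma \ref{scalar}(a). By Theorem \ref{value} and Lemma \ref{lift}, w.h.p.\ $\min\Pi\ge(P_\infty-g/8)n$, and some $X$ with $|X|^2\le Cn$ has $\widehat\Pi(X)\le(D_\infty+g/8)n$. The perturbation changes $\widehat\Pi(X)$ by $O(\eta n)$. The bounds \eqref{coercive} hold uniformly for $\eta\le1$, so $\min\Pi$ also changes by $O(\eta n)$. Take $\eta$ small and apply \eqref{weak} to the perturbed problem.

(iii) Lemmas \ref{scalar}, \ref{stable} and \ref{critical} give $\min\Pi\le nP_\infty+o(n)$. Since $P_\infty=D_\infty$, Theorem \ref{value} finishes the proof.

(iv) For large $n$ we have $f\ne0$ and $rk\ge n$. Fix the $V_j$. On the open set of matrices $M$ of rank $n$, the value $\min\Pi$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability its gradient equals $vx^\top$ for every minimizer $x$, where $v_j=V_j'(\frac12|M_jx|^2)M_jx$.

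Every minimizer has $f^\top x>0$. Indeed, comparison with $-x$ gives $f^\top x\ge0$. Equality would make both $x$ and $-x$ critical, whereas $\nabla\Pi(x)+\nabla\Pi(-x)=-2f$.

If the common matrix $vx^\top$ is zero, then $v=0$ and $x=A^{-1}f$. Otherwise all minimizers lie on one ray $\{\sqrt\tau\,x:\tau>0\}$, and on this ray $\Pi$ is strictly convex in $\tau$.
\end{pf}

\begin{remark}
Parts (ii) and (iv) answer the two questions of \cite{MG} for this model. When $\mu_*<0$, uniqueness does not give a stationary point in $\Sp$. A small perturbation does not give one either, even if it is chosen with knowledge of all the data.
\end{remark}

It remains to show that both signs of $\mu_*$ occur, and to see what can be done after the dual method fails. With $x^1$ and $v^0$ as above, consider the iteration
\begin{equation}\label{algo}
v^l=\phi\big(Mx^l+v^{l-1}/t\big),\qquad x^{l+1}=R_\gamma\big(f+\gamma x^l-M^\top v^l\big).
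\end{equation}
Its output $\hat x$ is the minimizer of $\Pi(y)+K|y-x^L|^2$, where $K=\|A\|+|\sigma_0|\|M\|^2+1$. This last problem is strongly convex, because $\nabla^2\Pi\succeq A+\sigma_0M^\top M$.

\begin{thm}[Beyond the Threshold]\label{beyond}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] Suppose $(\gamma_*,\sigma_*)$ is regular with $\rho=0$ and $\kappa<1$. Then $\frac1n\min\Pi\to P_\infty$. For each $\eta>0$ there is $L$, independent of $n$, such that \eqref{algo} for this pair gives $\Pi(\hat x)\le\min\Pi+\eta n$ w.h.p.
\item[(ii)] Suppose $a_0\ne0$ and that the buckling hypothesis $\mu(V'(0))<0$ holds. Replace $f$ by $\beta f$, $\beta>0$. Then $\beta\mapsto\mu_*$ has zeros $0<\beta_-\le\beta_+<\infty$ such that $\mu_*<0$ on $(0,\beta_-)$ and $\mu_*>0$ on $(\beta_+,\infty)$. The hypothesis of (i) holds in a neighborhood of $\beta_-$. So on an interval of loads the gap divided by $n$ tends to $P_\infty-D_\infty>0$, while \eqref{algo} nearly attains the minimum.
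\end{enumerate}
\end{thm}

\begin{pf}
(i) The limit follows from Lemma \ref{critical} and Theorem \ref{value}. By \eqref{amp} and the Lipschitz property of $\phi$, the iterates of \eqref{algo} differ from those of \eqref{planted} by $o(\sqrt n)$. With $x$ from Lemma \ref{critical}, we have $\Pi(\hat x)\le\Pi(x)+K|x-x^L|^2$. The right side divided by $n$ is $\approx P_\infty$.

(ii) Now $F$ is replaced by $\beta^2F$. Write $(\gamma,\sigma)$ for the maximizer of \eqref{Pinf} at load $\beta$.

\emph{Continuity.} For bounded $\beta$ the maximizers lie in a weakly compact set. By uniqueness they depend weakly continuously on $\beta>0$. Since $\mu$ is weakly upper semicontinuous there, the set $\{\mu_*<0\}$ is open.

At a load with $\mu_*\ge0$, Lemmas \ref{scalar}(b) and \ref{stable} give regularity and $\kappa<1$. Regularity persists nearby, since it is an open condition on $\gamma$. There $q$ is determined continuously by $\gamma$ through \eqref{root} and $E_1=0$, because $E_1$ increases strictly with $q$. Hence $\kappa$ is continuous. Also $\mu_*$ is lower semicontinuous there, being the supremum of $E_0(\lambda,\sigma)$ over the $\lambda>-a_0$ with $t(\lambda)+\sigma_0>0$. So $\{\mu_*>0\}$ is open too. It remains to find the sign of $\mu_*$ for large and small loads.

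\emph{Large loads.} Comparison with Slater points gives $\gamma\to\infty$ as $\beta\to\infty$. So the pair is regular, and $t/\gamma\to1$. If $q$ stayed bounded along a sequence, then $\sigma\le\max(0,V'(q\chi/2))$ would give $\gamma/t=\delta\,\E[\chi\sigma/(t+\sigma)]\to0$, a contradiction. Hence $q\to\infty$, and $\sigma\to\infty$ almost surely. For a fixed large $\lambda$ we get $E_0(\lambda,\sigma)\to\delta r\,t(\lambda)-\lambda>0$.

\emph{Small loads.} Suppose $\mu_*\ge0$ along a sequence $\beta\to0$, and take $\lambda<\gamma$ from Lemma \ref{scalar}(b). Then $t(\lambda)\ge-\sigma_0$ and $\delta r\,t(\lambda)\ge\lambda\ge-a_0$. The buckling hypothesis forces $\sigma_0<0$ or $a_0<0$. So $t(\lambda)$ and $t(\gamma)$ stay in a compact subset of $(0,\infty)$. The number $q$ is bounded, since $\E V^*(\sigma)$ is.

Let $I_0$ be the infimum of $\delta\,\E V^*$ over the feasible pairs of \eqref{Pinf} with $F$ finite. Comparison with a fixed such pair gives $\limsup(-P_\infty)\le I_0$. On the other hand, $-P_\infty\ge\frac12\beta^2F(\gamma)+I_0$. Hence $\beta^2F(\gamma)\to0$. By concavity of $E_1$ and \eqref{two},
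\[
q\delta\,\E[(\chi-r)(t(\lambda):\sigma)]\le qE_1(\lambda,\sigma)\le\beta^2|F'(\gamma)|(\gamma-\lambda)\le\beta^2F(\gamma)\to0 .
\]
Suppose $q$ had a positive limit point. Along a subsequence $\sigma$ would converge to a function strictly increasing in $\chi$. Write the covariance on the left with two independent copies of $\chi$ and apply Fatou's lemma. It then has a positive lower limit, which is impossible.

Thus $q\to0$. By \eqref{root} and uniform integrability, $\sigma\to V'(0)$ in $L^1$. Upper semicontinuity gives $\mu(V'(0))\ge0$, a contradiction.
\end{pf}

\section{Examples}

Let $A=aI$ and $|f|^2=n$, and let the load be $\beta f$. Let all $V_j$ equal one function $V$ with $\sigma_0\ne0$. Put
\[
N=\delta r,\qquad \vartheta=1-\frac{\operatorname{sgn}\sigma_0}{\sqrt N},\qquad a_c=-\sigma_0N\vartheta^2 .
\]
Here $t(\lambda)=a+\lambda$, and we use $\tau=a+\lambda$ as the variable in $E_0$ and $E_1$. The function $E_0(\tau,\sigma_0)=a-\tau+N(\tau:\sigma_0)$ has its maximum $a-a_c$ at $\tau_0=|\sigma_0|\sqrt N\vartheta$. So the buckling hypothesis says $a<a_c$. The number $a-a_c$ is the lower Marchenko--Pastur edge of $\nabla^2\Pi(0)=aI+\sigma_0M^\top M$.

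\subsection{The critical load near buckling}
Let $d=a_c-a\downarrow0$. We claim that both critical loads obey the same law:
\begin{equation}\label{law}
\beta_\pm^2\sim\frac{4\sqrt2}{V''(0)\,\vartheta^2N^{1/4}}\Big(\frac{|\sigma_0|\,d}r\Big)^{3/2}.
\end{equation}

Take any load with $\mu_*=0$, and let $\sigma$, $q$ and $t=a+\gamma_*$ describe its regular pair. We have $\sigma\ge\sigma_0$ and
\[
0\ge E_0(\tau_0,\sigma)=-d+N\,\E[(\tau_0:\sigma)-(\tau_0:\sigma_0)].
\]
So $\sigma\to\sigma_0$ in probability. The concave functions $E_0(\cdot,\sigma)$ and $E_1(\cdot,\sigma)$ then converge to one strictly concave function, with maximum $0$ at $\tau_0$. Hence their zeros tend to $\tau_0$. In particular $t\to\tau_0$, and $q\to0$ by \eqref{root}.

Equation \eqref{root} also gives $0\le\sigma-\sigma_0\le Cq\chi$ and $(\sigma-\sigma_0)/q\to\frac12V''(0)\vartheta^2\chi$. Put $Q=\frac12NV''(0)\vartheta^4q$. Since $\E\chi^2=r(r+2)$, Taylor expansion gives, for $i=0,1$ and $\tau\to\tau_0$,
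\[
E_i(\tau,\sigma)=-d-\frac{(\tau-\tau_0)^2}{\sqrt N|\sigma_0|}+(r+2i)Q+o\big(q+(\tau-\tau_0)^2\big).
\]
The condition $\max E_0=0$ gives $Q\sim d/r$. Then $E_1(t,\sigma)=0$ gives $(t-\tau_0)^2\sim2\sqrt N|\sigma_0|d/r$. The derivative $\partial_\tau E_1(t,\sigma)$ differs from $\partial_\tau E_1(t,\sigma_0)$ by $O(q)$. So \eqref{two} yields
\[
\beta^2=-t^2q\,\partial_\tau E_1(t,\sigma)\sim\frac{2\tau_0^2\,q\,|t-\tau_0|}{\sqrt N|\sigma_0|},
\]
and substitution gives \eqref{law}.

\subsection{Exponentials}
Take $r=1$, $\delta=4$ and $V(\xi)=e^\xi$. Then $a_c=-1$ and $\vartheta=\frac12$, so $\beta_\pm\sim4d^{3/4}$. Fix $\eta\in(0,4)$ and then a small enough $d$. If $\beta>(4+\eta)d^{3/4}$, canonical duality finds the global minimizer w.h.p. If $0<\beta<(4-\eta)d^{3/4}$, the minimizer is still unique, but the gap is of order $n$.

\subsection{Double wells}
Take $r=1$, $\delta=4$ and $V(\xi)=\frac12(\xi-1)^2$. Then $a_c=9$ and $\vartheta=\frac32$. The same transition occurs at $\beta_\pm\sim\frac43d^{3/4}$.

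\section{Future Research}

Three questions are not settled here.
\begin{itemize}
\item Is $\beta_-=\beta_+$ in general? We have shown only that their ratio tends to one in the setting of Section 4.
\item What is the limit of $\frac1n\min\Pi$ when the hypothesis of Theorem \ref{beyond}(i) fails? There we know the dual value and a lower bound for the gap.
\item In sensor localization and phase retrieval the numbers $\theta_j$ depend on the matrices $C_j$, which (A2) excludes. What replaces $\mu_*$ for such data?
\end{itemize}

\section{Appendix: Some Lemmas on Gaussian Matrices}

We use two published inequalities. Let $Z$ be an $n_1\times n_2$ matrix of independent standard Gaussians. If $n_1\ge n_2$, then with probability at least $1-2e^{-\tau^2/2}$ its singular values lie in
\begin{equation}\label{sv}
\big[\sqrt{n_1}-\sqrt{n_2}-\tau,\ \sqrt{n_1}+\sqrt{n_2}+\tau\big];
\end{equation}
see \cite[Theorem II.13]{DS}. In particular $\|M\|$ is bounded w.h.p.

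The second is Gordon's inequality \cite{Go,TOH}, valid for all $n_1,n_2$. Let $y_a\in\R^{n_2}$, $v_b\in\R^{n_1}$ and $\psi_{ab}\in\R$ depend continuously on indices $a,b$ in compact sets. Let $\bh,\bg$ be independent standard Gaussian vectors. Then for every $c$,
\begin{multline}\label{gordon}
\mathbb P\Big(\min_a\max_b\,\{v_b^\top Zy_a+\psi_{ab}\}<c\Big)\\
\le2\,\mathbb P\Big(\min_a\max_b\,\{|y_a|\bh^\top v_b-|v_b|\bg^\top y_a+\psi_{ab}\}\le c\Big).
\end{multline}

The next lemma is a form of the conditioning method of \cite{Bo,BaM}. Fix $T\ge0$. Let $\bh^1,\bg^1,\dots,\bh^T,\bg^T$ be standard Gaussian vectors, alternately in $\R^{rk}$ and $\R^n$, and let $\widetilde M$ have the law in (A1). All of these are independent of each other and of the $V_j$.

Choose orthonormal vectors $\be^l\in\R^n$ and orthonormal vectors $\bd^l\in\R^{rk}$. Each $\be^l$ may depend on the $V_j$ and on the vectors listed before $\bh^l$. Each $\bd^l$ may depend on the $V_j$ and on the vectors listed before $\bg^l$. Put
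\[
H=n^{-1/2}\sum_{l\le T}\bh^l(\be^l)^\top,\qquad\Gamma=n^{-1/2}\sum_{l\le T}\bg^l(\bd^l)^\top .
\]
Let $\mathsf P_l$ and $\mathsf Q_l$ project onto the orthogonal complements of $\be^1,\dots,\be^l$ and of $\bd^1,\dots,\bd^l$.

To \emph{query} $x\in\R^n$ is to choose the next $\be^l$ so that $\mathsf P_lx=0$. The vector $Hx$ is then known once $\bh^l$ is drawn, and later steps do not change it. Queries in $\R^{rk}$ are defined in the same way.

\begin{lemma}\label{plant}
There is a matrix $M$ with the law in (A1), independent of the $V_j$, such that
\begin{equation}\label{rep}
M=H-\Gamma^\top+\mathsf Q_T\widetilde M\mathsf P_T+\mathcal E,
\end{equation}
where $\mathcal E$ does not depend on $\widetilde M$ and $\|\mathcal E\|\to0$. Moreover:
\begin{enumerate}
\item[(L1)] Let $\Psi$ be continuous and of polynomial growth. Uniformly over $y^1,\dots,y^i\in\ker\mathsf P_T$ of length $O(\sqrt n)$,
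\[
\frac1n\sum_j\Psi\big(V_j,(Hy^1)_j,\dots,(Hy^i)_j\big)=\delta\,\E\Psi(V,W^1,\dots,W^i)+o(1).
\]
Here the $W^a\in\R^r$ are centered, jointly Gaussian and independent of $V$, with $\E W^a(W^b)^\top=\frac1n(y^a)^\top y^b\,I_r$.
\item[(L2)] For deterministic matrices $R$ of bounded norm and deterministic vectors $z$,
\[
\big\|\Gamma^\top R\Gamma-\tfrac1n(\tr R)(I-\mathsf Q_T)\big\|\to0,\qquad|\Gamma^\top z|=o(|z|).
\]
\end{enumerate}
\end{lemma}

\begin{pf}
Define
\[
M=n^{-1/2}\sum_{l\le T}\big(\mathsf Q_{l-1}\bh^l(\be^l)^\top-\bd^l(\bg^l)^\top\mathsf P_l\big)+\mathsf Q_T\widetilde M\mathsf P_T .
\]
Condition on the $V_j$ and on everything before $\bg^T$. The last two terms together then have the law of $\mathsf Q_{T-1}\widetilde M\mathsf P_T$. Next condition only on the $V_j$ and on what precedes $\bh^T$. Adding the term with $\bh^T$ gives the law of $\mathsf Q_{T-1}\widetilde M\mathsf P_{T-1}$. Backward induction shows that, given the $V_j$, the matrix $M$ has the law of $\widetilde M$.

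The vectors $(I-\mathsf Q_{l-1})\bh^l$ and $(I-\mathsf P_l)\bg^l$ have expected squared length at most $T$. This gives \eqref{rep}.

We have $Hy=\sum_lc_l\bh^l$ with $c_l=(\be^l)^\top y/\sqrt n$. So (L1) is the uniform law of large numbers for the independent rows $(V_j,\bh^1_j,\dots,\bh^T_j)$, with coefficients in a compact set. Finally, (L2) follows from Chebyshev's inequality for $\frac1n(\bg^l)^\top R\bg^{l'}$ and $(\bg^l)^\top z$.
\end{pf}

Let $\bh^0,\bg^0$ be further independent standard Gaussian vectors, and put
\[
\widetilde H(y)=Hy+n^{-1/2}|\mathsf P_Ty|\,\bh^0,\qquad\widetilde\Gamma(v)=\Gamma v+n^{-1/2}|\mathsf Q_Tv|\,\bg^0 .
\]
The proof of (L1) also covers one additional argument $\widetilde H(y)$, for any $y$ of length $O(\sqrt n)$.

\begin{lemma}\label{compare}
Let $\lambda>-a_0$ and $\iota\in\{0,1\}$. Let $\mathcal Y\subset\{|y|^2\le Cn\}$ be compact and deterministic. Let $\psi:\R^{rk}\to\R$ be continuous and determined by the $V_j$ and by $\bh^1,\bg^1,\dots,\bh^T,\bg^T$. Suppose that w.h.p.
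\[
\inf_{y\in\mathcal Y,\;z}\Big\{\psi(z)+\frac{t(\lambda)}2|z-\widetilde H(y)|^2-\frac\lambda2|y|^2\Big\}\ge cn .
\]
Then for every $\eta>0$, w.h.p.
\[
\min_{y\in\mathcal Y}\Big\{\psi(My)+\tfrac12y^\top Ay-\iota f^\top y\Big\}\ge\Big(c-\frac\iota2F(\lambda)-\eta\Big)n .
\]
\end{lemma}

\begin{pf}
Choose $K_1$ so that w.h.p.\ $|My|\le K_1\sqrt n$ on $\mathcal Y$. For any $K_2$, the minimum in question is then at least
\[
\min_{y\in\mathcal Y,\ |z|\le K_1\sqrt n}\ \max_{|v|\le K_2\sqrt n}\Big\{\psi(z)+\tfrac12y^\top Ay-\iota f^\top y+v^\top(My-z)\Big\}.
\]
Insert \eqref{rep} and apply \eqref{gordon} to $\widetilde M$, conditionally on the rest. The vectors $(I-\mathsf Q_T)\bh^0$ and $(I-\mathsf P_T)\bg^0$ are bounded in probability. Hence in the comparison problem $v^\top My$ is replaced by $v^\top\widetilde H(y)-\widetilde\Gamma(v)^\top y+o(n)$, uniformly in $y$ and $v$.

Completing the square and arguing as for (L2), we get
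\begin{align*}
\tfrac12y^\top(A+\lambda I)y-\big(\iota f+\widetilde\Gamma(v)\big)^\top y&\ge-\tfrac12\big(\iota f+\widetilde\Gamma(v)\big)^\top R_\lambda\big(\iota f+\widetilde\Gamma(v)\big)\\
&=-\frac\iota2F(\lambda)n-\frac{|v|^2}{2t(\lambda)}+o(n).
\end{align*}
Now take $v=t(\lambda)(\widetilde H(y)-z)$, which is admissible w.h.p.\ if $K_2$ is large, and use the hypothesis.
\end{pf}

The last lemma is a block form of Kashin's representation; see \cite{LV}. It is needed because a small mean square error does not control a sum of exponentials.

\begin{lemma}\label{kashin}
There is a constant $K$ for which the following holds w.h.p. For every matrix $U$ with $rk$ rows there is a matrix $Y$ with $|Y|\le K|U|$ and $\max_j|U_j-M_jY|\le K|U|/\sqrt n$.
\end{lemma}

\begin{pf}
By \eqref{sv} and a union bound, there is $c>0$ such that w.h.p.\ $|M^\top v|\ge|v|/2$ for every $v$ supported on at most $cn$ blocks. Given a matrix $Z$ with $rk$ rows, let $Z'$ keep its $\lfloor cn\rfloor$ largest blocks, and let $Z''=Z-Z'$. Then
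\[
|Z''|\le\lfloor cn\rfloor^{-1/2}\sum_j|Z_j|,\qquad |Z'|\le2|M^\top Z|+2\|M\|\,|Z''| .
\]
Hence $|Z|\le K\big(|M^\top Z|+n^{-1/2}\sum_j|Z_j|\big)$ for a constant $K$. The right side is the support function of the compact convex set
\[
\{MY+U':\ |Y|\le K,\ \max_j|U_j'|\le K/\sqrt n\}.
\]
This set therefore contains the unit ball.
\end{pf}

\end{document}
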